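\documentclass[onecolumn,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\N}{\mathbb{N}}

\begin{document}

\title{Polynomial Gaps for Conditional Entropies\\ on Lattices of Small Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shannon's inequalities are known to be sufficient on planar modular lattices and on distributive lattices of order dimension three. We show that they are sufficient on all finite lattices of order dimension two, and that one dimension beyond these bounds they do not describe conditional entropies even up to a constant factor. For $n$ a power of 6, there is a decoding problem on a product of four chains where Shannon's inequalities allow a joint entropy of $n$, while random variables need at least $n^{1.036}$. For infinitely many $N$, there is a non-modular lattice of order dimension three with $N$ elements where the gap is a factor of at least $(N/2)^{0.041}$. We also show that the smallest non-Shannon lattice has 11 elements, and that the free lattice on three generators is non-Shannon in every non-modular variety.
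\end{abstract}

\section{Introduction}

Entropy is non-negative, increasing and submodular. The consequences of these properties are called Shannon inequalities. Zhang and Yeung \cite{ZY} found that four random variables also obey
\begin{equation}
2I(A;B)\le I(C;D)+I(C;A,B)+3I(A;B\mid C)+I(A;B\mid D),\label{eq:ZY}
\end{equation}
which is not such a consequence. Functional dependencies may make the extra inequalities redundant. Harremo\"es \cite{H15} described the dependencies by a lattice, which he called a Shannon lattice if the Shannon inequalities are sufficient. His two main classes of Shannon lattices are the planar modular lattices (see also \cite{H18}) and the distributive lattices of order dimension at most three. For the second class the proof in \cite{H15} is a sketch. The statement also follows from the existence of three flags of subspaces with prescribed dimensions of sums, for which see Ke and Chen \cite{KC} and the earlier work on permutation arrays \cite{EL,BV}.

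The Boolean lattice with four atoms shows that the theorem on distributive lattices fails in dimension four. That example only involves a small constant factor. One could therefore hope to improve the results of \cite{H15} by proving that the Shannon inequalities are correct up to a factor that depends only on the dimension. In this paper we show that this already fails in the first dimension where exactness fails.

The example can be read as a coding problem. A file is encoded into four streams, and each receiver gets an initial segment of every stream. A given pattern tells which receivers must recover the file. All other receivers must miss at least one bit. How small can the file be? With three streams, the linear program formed by the Shannon inequalities gives the asymptotically exact answer. With four streams, we construct patterns where the linear program allows $6^k$ bits, while every code needs $6.4^k$ bits.

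For lattices that need not be distributive, the same jump occurs between dimensions two and three. In the last section we answer two further questions from \cite{H15}, about the smallest non-Shannon lattice and about free lattices with three generators.

The separations in bounded dimension that we have found in the literature are qualitative or by constant factors. Billey and Vakil \cite{BV} gave a table of dimensions that no four flags realize. Abo Khamis, Ngo and Suciu \cite{ANS} used (\ref{eq:ZY}) to separate the polymatroid and entropic bounds on the size of a database query, and the ratio recorded in \cite{Suciu} is $44/43$. Constant gaps in coding problems have been amplified to polynomial gaps by the lexicographic products of Blasiak, Kleinberg and Lubetzky \cite{BKL}, with no bound on the dimension. On four chains the maximal joint entropy can never be off by more than a factor of 4 (Proposition \ref{prop:d}), so a different quantity must be amplified. We place a small copy of the whole construction above each coatom. The idea of losing a fixed factor at every scale of a self-similar object is borrowed from lower bounds on metric embeddings \cite{NR}. The main work is to fit all the copies into the same four chains.

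\section{The distortion of a lattice}

Lattices are finite unless stated otherwise, with least element $\hat0$ and greatest element $\hat1$. A \emph{polymatroid function} on $L$ is an increasing function $h$ with $h(\hat0)=0$ and $h(x)+h(y)\ge h(x\wedge y)+h(x\vee y)$. These functions form a rational polyhedral cone $\Gamma(L)$. We write $h(y\mid x)=h(x\vee y)-h(x)$. If a map $\pi$ between lattices preserves joins and $\hat0$, then $h\circ\pi$ is again a polymatroid function, because $\pi(x\wedge y)\le\pi(x)\wedge\pi(y)$.

A function $g$ is \emph{entropic} if $g(x)=H(X_x)$ for finitely valued random variables such that $X_{\hat0}$ is constant and $X_{x\vee y}$ and $(X_x,X_y)$ determine each other. The closure $\bar\Gamma^*(L)$ of the set of entropic functions is a convex cone, by the usual argument \cite{Yeung}. The lattice is a \emph{Shannon lattice} if $\bar\Gamma^*(L)=\Gamma(L)$.

\begin{defn}
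The \emph{distortion} $\lambda(L)$ is the infimum of all $\lambda\ge1$ such that for every $h\in\Gamma(L)$ there is $g\in\bar\Gamma^*(L)$ with
\begin{equation}
h(y\mid x)\le g(y\mid x)\le\lambda\,h(y\mid x)\qquad\text{for all }x,y\in L.\label{eq:dist}
\end{equation}
\end{defn}

Thus $L$ is a Shannon lattice exactly when $\lambda(L)=1$. The distortion cannot grow faster than polynomially. For the proof, let $\chi_a(x)$ be 0 if $x\le a$ and 1 otherwise. Non-negative combinations of the functions $\chi_a$ are entropic: for each $a$, give an independent random variable to all $x\not\le a$.

\begin{prop}
Every lattice satisfies $\lambda(L)\le|L|$.
\end{prop}
\begin{IEEEproof}
For $a\ne\hat1$ put $w(a)=\min_{b>a}h(b\mid a)$, and let $g=\sum_a w(a)\chi_a$. Then $g(y\mid x)$ is the sum of $w(a)$ over all $a\ge x$ with $a\not\ge y$. Each term is at most $h(y\mid a)\le h(y\mid x)$, which gives the upper bound. For the lower bound, start at $a=x$ and move repeatedly to a minimizing $b$ until an element $z\ge y$ is reached. The weights of the elements visited before $z$ add up to $h(z\mid x)\ge h(y\mid x)$.
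\end{IEEEproof}

Our lower bounds concern the missing information $\varphi(x)=g(\hat1\mid x)$. This function is non-negative, decreasing and supermodular. With joins written by juxtaposition, (\ref{eq:ZY}) expands to
\begin{multline}
2\varphi(a)+2\varphi(b)+\varphi(c)+\varphi(cd)+4\varphi(abc)+\varphi(abd)\\
\ge3\varphi(ab)+3\varphi(ac)+3\varphi(bc)+\varphi(ad)+\varphi(bd).\label{eq:ZYphi}
\end{multline}
Codimensions of sums of subspaces satisfy the Ingleton inequality \cite{Ing},
\begin{equation}
\varphi(a)+\varphi(b)+\varphi(cd)+\varphi(abc)+\varphi(abd)
\ge\varphi(ab)+\varphi(ac)+\varphi(bc)+\varphi(ad)+\varphi(bd).\label{eq:Ing}
\end{equation}
A non-negative, decreasing, supermodular function on a possibly infinite lattice will be called \emph{admissible} if it satisfies (\ref{eq:ZYphi}) for all quadruples, or if it satisfies (\ref{eq:Ing}) for all quadruples. We put $\theta=11/5$ in the first case and $\theta=5/2$ in the second. Each case is preserved by positive scaling and by composition with a lattice homomorphism. The next lemma is immediate from the two inequalities.

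\begin{lem}\label{lem:theta}
Let $\varphi$ be admissible. Suppose that $\varphi$ vanishes at $cd$, $abc$, $abd$ and is at least $\mu$ at $ab$, $ac$, $bc$, $ad$, $bd$. Then $\max\{\varphi(a),\varphi(b),\varphi(c)\}\ge\theta\mu$.
\end{lem}

Let $V$ be the 11-element lattice of \cite{H15}. It has atoms $a,b,c,d$ and coatoms $ab,ac,bc,ad,bd$, and $cd=\hat1$. The polymatroid function with value 2 on atoms, 3 on coatoms and 4 at $\hat1$ violates (\ref{eq:ZYphi}). We denote its pullback to the subsets of $\{a,b,c,d\}$ by $\nu$.

\section{Lattices of dimension two and three}

The order dimension of a lattice is the least number of linear orders whose intersection is the lattice order. Equivalently, it is the least number of chains in whose product the ordered set embeds. A lattice is planar exactly when its dimension is at most two. A planar lattice with at least three elements has a \emph{doubly irreducible} element, that is, an element with exactly one lower cover and exactly one upper cover \cite{BFR,KR}.

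A \emph{representation} of $h$ is a family of subspaces of a real vector space with $\dim U_x=h(x)$ and $U_{x\vee y}=U_x+U_y$. We call $L$ \emph{linear} if every integer-valued $h\in\Gamma(L)$ has a positive integer multiple with a representation. A representation can be transferred to a finite field \cite{Rado}, where the restrictions of a uniformly random linear functional have entropies proportional to $h$. Hence linear lattices are Shannon lattices.

\begin{lem}\label{lem:remove}
If $x$ is doubly irreducible in $L$ and the sublattice $L\setminus\{x\}$ is linear, then $L$ is linear.
\end{lem}
\begin{IEEEproof}
Let $a$ and $b$ be the lower and upper covers of $x$. After scaling $h$, take a representation on $L\setminus\{x\}$. Let $U_x$ be spanned by $U_a$ and $h(x)-h(a)$ generic vectors of $U_b$. Then $\dim U_x=h(x)$, and $U_y\subseteq U_x$ for $y<x$. For $y\not\le x$ we have $x\vee y=b\vee y$, and genericity gives
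\[
\dim(U_x+U_y)=\min\{h(b\vee y),\ h(a\vee y)+h(x)-h(a)\}.
\]
The first entry attains the minimum. If $x\le a\vee y$, this is because $a\vee y=b\vee y$. Otherwise $x\wedge(a\vee y)=a$, and it follows from submodularity. Thus $U_x+U_y=U_{x\vee y}$.
\end{IEEEproof}

Deleting an element does not increase the dimension. By induction we can therefore drop modularity from the planar theorem of \cite{H15}.

\begin{thm}\label{thm:planar}
Every lattice of order dimension at most two is a Shannon lattice.
\end{thm}

One dimension higher, the distortion is unbounded.

\begin{thm}\label{thm:three}
For every $k\ge1$ there is a lattice $L_k$ of order dimension three with $N=2\cdot10^k$ elements and
\[
\lambda(L_k)\ge(11/10)^k\ge(N/2)^{0.041}.
\]
\end{thm}
\begin{IEEEproof}
Let $B$ consist of two copies of $V$ with their least elements identified and their greatest elements identified. It has 8 atoms and 10 coatoms. Let $L_0$ be the two-element chain. Obtain $L_k$ from $B$ by replacing the interval $[p,\hat1]$ by a copy of $L_{k-1}$, for each coatom $p$. An element of this copy other than $\hat1$ is related to the elements outside the copy in the same way as $p$.

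For two incomparable elements that are not in a common copy, the meet and the join are found by replacing each member of a copy by the corresponding coatom and computing in $B$. So $L_k$ is a lattice, and $|L_k|=10+10(|L_{k-1}|-1)=2\cdot10^k$.

To bound the dimension, put $a=(1,1,1)$, $b=(0,0,2)$, $c=(2,0,0)$ and $d=(0,2,0)$, and represent the five coatoms of $V$ by coordinatewise maxima. This embeds the ordered set $V\setminus\{\hat0,\hat1\}$ in $\mathbb Z^3$, so it is the intersection of three linear orders. Concatenate corresponding orders of the two copies, with the first copy first in one order and last in the other two. After adding $\hat0$ and $\hat1$, we have three orders whose intersection is $B$. In the $i$th order, replace each coatom by the $i$th order of its copy of $L_{k-1}\setminus\{\hat1\}$. By induction $L_k$ has dimension at most three.

Put $\delta_0(\hat0)=1$ and $\delta_0(\hat1)=0$. Let $\delta_k$ equal $4^k$ at $\hat0$, $2\cdot4^{k-1}$ at the atoms, and $\delta_{k-1}$ on every copy of $L_{k-1}$. This function is integer-valued and strictly decreasing. We check supermodularity for an incomparable pair. Inside one copy it holds by induction. For any other pair, replacing members of copies by their coatoms keeps the meet and the join and does not lower $\delta_k$. So we may assume that the pair is in $B$. In units of $4^{k-1}$, the two values add up to at most 4, which settles the case where the meet is $\hat0$. Otherwise the pair consists of two coatoms above an atom, and $1+1\le2$. Hence $h=4^k-\delta_k$ belongs to $\Gamma(L_k)$.

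We claim that an admissible $\varphi$ on $L_k$ with $\varphi(\hat1)=0$ and $\varphi\ge1$ elsewhere has $\varphi(\hat0)\ge(2\theta)^k$. This is clear for $k=0$. By induction, $\varphi(p)\ge\mu=(2\theta)^{k-1}$ for every coatom $p$ of $B$. By Lemma \ref{lem:theta}, each copy of $V$ has an atom with $\varphi\ge\theta\mu$. These two atoms have meet $\hat0$ and join $\hat1$, so $\varphi(\hat0)\ge2\theta\mu$.

If $g\in\bar\Gamma^*(L_k)$ satisfies (\ref{eq:dist}), the claim applies to $g(\hat1\mid\cdot)$ and gives $(22/5)^k\le g(\hat1)\le\lambda4^k$. The dimension is exactly three by Theorem \ref{thm:planar}.
\end{IEEEproof}

\section{Distributive lattices}

Let $C_n$ be the chain $\{0,1,\dots,n\}$. An element of $C_n^d$ specifies an initial segment of each of $d$ streams. Two natural measures of the error in the Shannon inequalities are bounded in terms of $d$.

\begin{prop}\label{prop:d}
For every $h\in\Gamma(C_n^d)$ there are entropic functions $f$ and $g$ such that
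\begin{enumerate}
\item $h(x)/d\le f(x)\le h(x)$ for all $x$;
\item $g(y\mid x)\le h(y\mid x)$ for all $x,y$, and $g(\hat1)\ge h(\hat1)/d$.
\end{enumerate}
\end{prop}

In particular, the largest joint entropy under functional dependencies and upper bounds on conditional entropies is within a factor $d$ of its Shannon bound. The proof is in Appendix \ref{app:d}. Our main theorem shows that nothing similar holds when conditional entropies are bounded from below.

\begin{thm}\label{thm:four}
Let $n=6^k$. There is an integer-valued $h\in\Gamma(C_n^4)$ with $h(\hat1)=n$ and the following property. If $g\in\bar\Gamma^*(C_n^4)$ satisfies
\[
g(\hat1\mid x)=0\ \text{ when }h(x)=n,\qquad g(\hat1\mid x)\ge1\ \text{ when }h(x)<n,
\]
then
\[
g(\hat1)\ge(32/5)^k\ge n^{1.036}.
\]
Consequently $\lambda(C_n^4)\ge(16/15)^k\ge n^{0.036}$.
\end{thm}

The function $h$ itself satisfies the two conditions on $g$, so the Shannon inequalities cannot give a lower bound above $n$.

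The substitution used for Theorem \ref{thm:three} does not stay within four chains. In a product of chains the copies above different coatoms must share segments of the streams, and their dependencies may conflict. We avoid this by keeping every pair of streams in general position.

We work in the lattice $\N^4$, where $\N=\{0,1,\dots\}$. We write $e_i$ for the unit vectors, $x^+$ for the coordinatewise positive part, $|x|=\sum_ix_i$, and $x(I)=\sum_{i\in I}x_i$.

\begin{defn}
Let $M$ be a positive integer. A \emph{deficit function of order $M$} is a function $\rho:\N^4\to\N$ with the following properties.

\textbf{Unit steps} $0\le\rho(x)-\rho(x+e_i)\le1$.

\textbf{Supermodularity} $\rho(x)+\rho(y)\le\rho(x\wedge y)+\rho(x\vee y)$.

\textbf{Generic pairs} $\rho(x)=(M-|x|)^+$ if $x$ has at most two non-zero coordinates.

A function $\varphi$ \emph{fits} $\rho$ if $\varphi=0$ wherever $\rho=0$, and $\varphi\ge1$ wherever $\rho>0$.
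\end{defn}

A deficit function satisfies $\rho(x)\ge M-|x|$, and it vanishes if some $x_i\ge M$. The restriction of $M-\rho$ to $C_M^4$ is a polymatroid function.

The building block has order 6. Put
\[
a=(1,1,2,0),\quad b=(1,1,0,2),\quad c=(3,1,0,0),\quad d=(1,3,0,0),
\]
and let $\bar x=(x_3,x_4,x_1,x_2)$. The joins $ab,ac,bc,ad,bd$ are
\[
(1,1,2,2),\quad(3,1,2,0),\quad(3,1,0,2),\quad(1,3,2,0),\quad(1,3,0,2).
\]
Let $S$ consist of these five points and their images under $x\mapsto\bar x$, and define
\[
r(x)=\begin{cases}1,&x\in S,\\(6-|x|)^+,&x\notin S.\end{cases}
\]
Let $P$ be the set of maximal points of the finite set $\{x:r(x)>0\}$. The following two lemmas are proved in Appendices \ref{app:base} and \ref{app:refine}.

\begin{lem}\label{lem:base}
The function $r$ is a deficit function of order 6. Every admissible $\varphi$ that fits $r$ has $\varphi(0)\ge2\theta+2$.
\end{lem}

\begin{lem}\label{lem:refine}
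For every deficit function $\rho$ of order $M$ there is a deficit function $\tilde\rho$ of order $6M$ such that
\[
\tilde\rho(Mv)=Mr(v)\quad\text{and}\quad\tilde\rho(Mp+z)=\rho(z)
\]
for all $v,z\in\N^4$ and $p\in P$.
\end{lem}

\begin{IEEEproof}[Proof of Theorem \ref{thm:four}]
Let $\rho_0(x)=(1-|x|)^+$, which is a deficit function of order 1. Obtain $\rho_k$ from $\rho_{k-1}$ by Lemma \ref{lem:refine}. We claim that every admissible $\varphi$ that fits $\rho_k$ satisfies
\begin{equation}
\varphi(0)\ge(2\theta+2)^k.\label{eq:main}
\end{equation}
This is clear for $k=0$. For $k\ge1$ put $M=6^{k-1}$ and $\mu=(2\theta+2)^{k-1}$. For each $p\in P$, the function $z\mapsto\varphi(Mp+z)$ is admissible and fits $\rho_{k-1}$. By induction $\varphi(Mp)\ge\mu$. Every $v$ with $r(v)>0$ lies below some $p\in P$, so $\varphi(Mv)\ge\mu$ for such $v$. If $r(v)=0$, then $\rho_k(Mv)=0$ and $\varphi(Mv)=0$. Hence $v\mapsto\varphi(Mv)/\mu$ is admissible and fits $r$, and Lemma \ref{lem:base} gives (\ref{eq:main}).

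Let $h=n-\rho_k$ on $C_n^4$. The map $\pi(x)=x\wedge(n,n,n,n)$ is a lattice homomorphism from $\N^4$ onto $C_n^4$, and $\rho_k\circ\pi=\rho_k$. If $g$ is as in the theorem, then $\varphi(x)=g(\hat1\mid\pi(x))$ fits $\rho_k$ and is admissible with $\theta=11/5$. So $g(\hat1)\ge(32/5)^k$. Finally, any $g\in\bar\Gamma^*(C_n^4)$ that satisfies (\ref{eq:dist}) is as in the theorem and has $g(\hat1)\le\lambda n$.
\end{IEEEproof}

Applying (\ref{eq:main}) to codimensions, with $\theta=5/2$, gives a quantitative form of the non-realizability found in \cite{BV}.

\begin{cor}
Let $n$ and $h$ be as in Theorem \ref{thm:four}. For $i=1,\dots,4$ let $0=U^i_0\subseteq\dots\subseteq U^i_n$ be subspaces of a finite-dimensional space $W$ over any field. If $U^1_{x_1}+\dots+U^4_{x_4}=W$ exactly when $h(x)=n$, then $\dim W\ge7^k\ge n^{1.086}$.
\end{cor}

We do not know the optimal exponents. We also do not know whether the distortion of $C_n^3\times C_1$ is bounded, or whether adding finitely many non-Shannon inequalities would give a constant factor on four chains.

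\section{Small lattices and free lattices}

A computer search in \cite{H15} showed that lattices with at most 7 elements are Shannon lattices. That paper asks whether any non-Shannon lattice is smaller than $V$. The answer is no, as we prove in Appendix \ref{app:ten}.

\begin{thm}\label{thm:ten}
Every lattice with at most 10 elements is a Shannon lattice.
\end{thm}

The free modular lattice on three generators is a Shannon lattice according to \cite{H15}, where it is asked whether a larger variety has the same property. Again the answer is no.

\begin{thm}
Let $F$ be the (possibly infinite) free lattice on three generators in a variety that contains a non-modular lattice. Then some polymatroid function on $F$ violates the Zhang--Yeung inequality.
\end{thm}
\begin{IEEEproof}
The variety contains the pentagon $N_5=\{\hat0,p,q,s,\hat1\}$, where $p<q$ and $s$ is a complement of both. For an ordering $\sigma=(x,y,z)$ of the generators, let $f_\sigma:F\to N_5$ be the homomorphism that sends $(x,y,z)$ to $(p,q,s)$. Put
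\[
t_\sigma=y\wedge((x\wedge y)\vee z).
\]
Then $f_\sigma(t_\sigma)=q$. For $\tau\ne\sigma$ we have $f_\tau(t_\sigma)\le p$. This is clear if $f_\tau(y)=p$. If $f_\tau(y)=s$, the value is $\hat0$. In the remaining case $(x,y,z)$ is sent to $(s,q,p)$, and the value is $p$.

Fix four of the six orderings, and let $\pi(u)$ be the set of those $\sigma$ among them with $f_\sigma(u)\not\le p$. The map $\pi$ preserves joins and $\hat0$, and $\pi(t_\sigma)=\{\sigma\}$ for each of the four. Hence $\nu\circ\pi$ is the required function.
\end{IEEEproof}

\appendices

\section{Proof of Proposition \ref{prop:d}}\label{app:d}

Put $f(x)=\max_ih(x_ie_i)$. Monotonicity and subadditivity give $f\le h\le df$. For the finitely many values $t$ of $f$, choose variables $Z_t$ of entropy $t$, each of which determines the smaller ones. The variables $X_x=Z_{f(x)}$ show that $f$ is entropic.

To construct $g$, we walk from $\hat0$ to $\hat1$ and keep a load $\ell(i,t)$, initially zero, for each $i$ and $0\le t<n$. At the point $a$, compute
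\[
s_i=h(a+e_i\mid a)-\ell(i,a_i)
\]
for all $i$ with $a_i<n$. Put $w(a)=(\min_is_i)^+$ and add $w(a)$ to each of these loads. Then move to $a+e_i$ for an $i$ that minimizes $s_i$. Let $g=\sum w(a)\chi_a$, summed over the visited points other than $\hat1$.

At a move in direction $i$, the load $\ell(i,a_i)$ is at least $h(a+e_i\mid a)$. Different moves use different loads, so the final loads add up to at least $h(\hat1)$. They also add up to at most $d\sum w(a)=d\,g(\hat1)$.

By the chain rule, it remains to prove that $g(x+e_i\mid x)\le h(x+e_i\mid x)$. The left side is the sum of $w(a)$ over the visited $a\ge x$ with $a_i=x_i$. If it is positive, let $a$ be the last such point with $w(a)>0$. The sum is at most the value of $\ell(i,x_i)$ just after the update at $a$. This value is at most $h(a+e_i\mid a)$, which is at most $h(x+e_i\mid x)$ by submodularity.

\section{Proof of Lemma \ref{lem:base}}\label{app:base}

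Every point of $S$ has coordinate sum 6 and at least three non-zero coordinates. This gives unit steps and generic pairs. The parity pattern of a point of $S$ is (odd, odd, even, even) or (even, even, odd, odd). In particular, no two points of $S$ differ by $e_i-e_j$ with $i\ne j$.

In a product of chains, supermodularity follows from the inequalities
\[
r(x+e_i)+r(x+e_j)\le r(x)+r(x+e_i+e_j),\qquad i\ne j.
\]
They hold for $(6-|x|)^+$ by convexity. Raising the values on $S$ affects the left side only if, say, $x+e_i\in S$. In that case $x+e_j\notin S$, and both sides equal 1. So $r$ is a deficit function.

Let $\varphi$ be admissible and fit $r$. We first show that
\begin{equation}
\varphi(x)\ge\varphi(x+e_i)+1\qquad\text{if }|x|\le4.\label{eq:step}
\end{equation}
Choose distinct $j,l\ne i$ and put $y=x+(4-|x|)e_j$. For at least one $w\in\{y+e_j,y+e_l\}$ we have $w+e_i\notin S$. Then $\varphi(w)\ge1$ and $\varphi(w+e_i)=0$. The points $w$ and $x+e_i$ have meet $x$ and join $w+e_i$, so supermodularity gives (\ref{eq:step}).

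The function $r$ vanishes at $cd=(3,3,0,0)$, $abc=(3,1,2,2)$ and $abd=(1,3,2,2)$. Lemma \ref{lem:theta}, applied also to the mirror images, gives $s\in\{a,b,c\}$ and $t\in\{\bar a,\bar b,\bar c\}$ with $\varphi(s),\varphi(t)\ge\theta$. By the symmetry $x\mapsto\bar x$, we may assume that either $t=\bar c$, or $s\ne c$ and $t\ne\bar c$. Put $u=s\wedge t$. We find $v$ with
\[
u\le v\le s,\qquad|v|=|u|+2,\qquad r(v\vee t)=0.
\]
If $t=\bar c=(0,0,3,1)$, take $v=u+(1,1,0,0)$. Then $v\vee t=(1,1,3,1)\notin S$. In the other case take $v=s$. Each half of $s\vee t$ is then $(1,2)$ or $(2,1)$, so $s\vee t$ has sum 6 and is not in $S$, and $|u|=2$.

Since $v\wedge t=u$, supermodularity gives $\varphi(u)\ge\varphi(v)+\varphi(t)$. By (\ref{eq:step}) we also have $\varphi(0)\ge\varphi(u)+|u|$ and $\varphi(v)\ge\varphi(s)+4-|v|$. Adding the three inequalities gives
\[
\varphi(0)\ge\varphi(s)+\varphi(t)+2\ge2\theta+2.
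\]

\section{Proof of Lemma \ref{lem:refine}}\label{app:refine}

We begin with three estimates. Suppose that $\rho(z)>0$ and $|I|\le2$. Setting the coordinates outside $I$ to zero and using generic pairs gives $\rho(z)\le M-z(I)$. Any set of indices splits into two such sets. Hence, if $\rho(z)>0$,
\begin{equation}
\rho(z)+z(I)\le\begin{cases}M,&|I|\le2,\\2M,&\text{for every }I.\end{cases}\label{eq:pairs}
\end{equation}
Next, every $p\in P$ has $r(p)=1$, and $r(y\vee p)=0$ if $y\not\le p$. Supermodularity gives
\begin{equation}
r(y\wedge p)\ge r(y)+1\qquad\text{if }p\in P,\ y\not\le p.\label{eq:one}
\end{equation}
Finally, $r(u)\ge6-|u|$ for all $u$, and $r(y)\le7-|y|$ if $r(y)>0$. Therefore
\begin{equation}
r(u)\ge r(y)+2\qquad\text{if }r(y)>0,\ |y|-|u|\ge3.\label{eq:two}
\end{equation}

For $y\in\N^4$ and $p\in P$ define
\[
A_y(x)=Mr(y)-|(x-My)^+|,\qquad B_p(x)=\rho\big((x-Mp)^+\big).
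\]
Let $\tilde\rho(x)$ be the maximum of all these integers. The terms $A_y$ alone give the usual free expansion of a polymatroid \cite{Hel}, written in terms of deficits. The terms $B_p$ insert the copies of $\rho$. Every term has unit steps and $B_p\ge0$, so $\tilde\rho$ is non-negative and has unit steps.

\emph{Values at $Mv$.} We have $A_v(Mv)=Mr(v)$. Since $r$ has unit steps,
\[
A_y(Mv)=M\big(r(y)-|(v-y)^+|\big)\le Mr(y\vee v)\le Mr(v).
\]
If $v\le p$, then $B_p(Mv)=M\le Mr(v)$. Otherwise $(Mv-Mp)^+$ has a coordinate of size at least $M$, and $B_p(Mv)=0$. Thus $\tilde\rho(Mv)=Mr(v)$.

\emph{Values at $x=Mp+z$.} We have $B_p(x)=\rho(z)$, and $B_q(x)\le B_q(Mp)=0$ for $q\in P\setminus\{p\}$. Replacing $y$ by $y\vee p$ lowers $|(x-My)^+|$ by exactly $M|(p-y)^+|$, and lowers $Mr(y)$ by at most this amount. Hence $A_y(x)\le A_{y\vee p}(x)$. The right side equals $M-|z|\le\rho(z)$ if $y\le p$, and is at most 0 otherwise. Thus $\tilde\rho(x)=\rho(z)$.

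\emph{Generic pairs.} Let $x$ have at most two non-zero coordinates. The term $A_0$ and non-negativity give $\tilde\rho(x)\ge(6M-|x|)^+$. Generic pairs for $\rho$ give $B_p(x)=A_p(x)^+$, so it remains to bound $A_y(x)$. Setting $y_i=0$ wherever $x_i=0$ does not lower $A_y(x)$. After this change, either $r(y)=0$ and $A_y(x)\le0$, or $r(y)=6-|y|$ and
\[
A_y(x)\le M(6-|y|)-(|x|-M|y|)=6M-|x|.
\]

\emph{Supermodularity.} Fix $x$ and $x'$. If $\tilde\rho$ vanishes at one of them, the inequality follows from monotonicity. So assume that both values are positive, and choose terms that attain the maximum at $x$ and at $x'$. Up to interchanging $x$ and $x'$ there are five cases.

\emph{Case 1: the terms are $A_y(x)$ and $A_{y'}(x')$.} Convexity of the positive part gives
\[
\big((s\wedge s')-(t\wedge t')\big)^++\big((s\vee s')-(t\vee t')\big)^+\le(s-t)^++(s'-t')^+
\]
for real numbers $s,s',t,t'$. Applying this in each coordinate and using supermodularity of $r$, we get
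\[
A_y(x)+A_{y'}(x')\le A_{y\wedge y'}(x\wedge x')+A_{y\vee y'}(x\vee x').
\]

\emph{Case 2: the terms are $B_p(x)$ and $B_p(x')$.} The map $x\mapsto(x-Mp)^+$ is a lattice homomorphism, so $B_p$ is supermodular.

\emph{Case 3: the terms are $B_p(x)$ and $A_y(x')$ with $y\le p$.} Consider the pairs of integers $(i,j)$ with $x_i<j\le x'_i$. By unit steps, $B_p(x)-B_p(x\vee x')$ is at most the number of these pairs with $j>Mp_i$. The difference $A_y(x\wedge x')-A_y(x')$ equals the number of these pairs with $j>My_i$, which is at least as large. Hence
\[
B_p(x)+A_y(x')\le A_y(x\wedge x')+B_p(x\vee x').
\]

In the last two cases the term at $x$ is $B_p$, and the term at $x'$ is $A_y$ or $B_y$ with $y\not\le p$. Put
\[
z=(x-Mp)^+,\qquad z'=(x'-My)^+,\qquad u=p\wedge y.
\]
Let $I$ be any set of indices such that $p_i\le y_i$ on $I$ and $y_i\le p_i$ on its complement $I^c$. The $i$th coordinate of $((x\wedge x')-Mu)^+$ is at most $z_i$ on $I$ and at most $z'_i$ on $I^c$. Therefore
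\begin{equation}
\tilde\rho(x\wedge x')\ge A_u(x\wedge x')\ge Mr(u)-z(I)-z'(I^c).\label{eq:meet}
\end{equation}
We show that, for a suitable $I$, the right side is at least $\tilde\rho(x)+\tilde\rho(x')$.

\emph{Case 4: the terms are $B_p(x)$ and $A_y(x')$ with $y\not\le p$.} Take $I=\{i:p_i<y_i\}$. Since $A_y(x')\le Mr(y)-z'(I^c)$, it suffices by (\ref{eq:meet}) to prove
\[
\rho(z)+z(I)\le M\big(r(u)-r(y)\big).
\]
If $|I|\le2$, this follows from (\ref{eq:pairs}) and (\ref{eq:one}). If $|I|\ge3$, then $|y|-|u|\ge3$, and $r(y)>0$ because $A_y(x')>0$. So it follows from (\ref{eq:pairs}) and (\ref{eq:two}).

\emph{Case 5: the terms are $B_p(x)$ and $B_y(x')$ with $y\in P\setminus\{p\}$.} By (\ref{eq:meet}) it suffices to prove
\[
\big(\rho(z)+z(I)\big)+\big(\rho(z')+z'(I^c)\big)\le Mr(u).
\]
Suppose first that each of the inequalities $p_i<y_i$ and $y_i<p_i$ holds for at most two indices. Then we can choose $|I|=|I^c|=2$. The left side is at most $2M$ by (\ref{eq:pairs}), and $r(u)\ge2$ by (\ref{eq:one}). Otherwise $|y|-|u|\ge3$ or $|p|-|u|\ge3$, so $r(u)\ge3$ by (\ref{eq:two}). One of $I$ and $I^c$ has at most two elements, so the left side is at most $3M$ by (\ref{eq:pairs}). This completes the proof.

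\section{Proof of Theorem \ref{thm:ten}}\label{app:ten}

We use the known list of extreme rays for four variables \cite{MS,HRSV}. The cone of polymatroid functions on the subsets of a four-element set has 41 extreme rays. Six are spanned by the relabelings of $\nu$. The other 35 are spanned by functions that have a representation.

Let $L$ be a smallest lattice that is not linear, and assume that $|L|\le10$. By Lemma \ref{lem:remove}, it has no doubly irreducible element. If $\hat1$ had only one lower cover, a representation on $L\setminus\{\hat1\}$ could be extended by enlarging the ambient space. If $\hat0$ had only one upper cover $a$, we could represent a multiple of $h-h(a)$ on $L\setminus\{\hat0\}$ and add a common direct summand to all the subspaces. So neither occurs. Let $J$ be the set of elements with exactly one lower cover, and $K$ the set of elements with exactly one upper cover. These are disjoint subsets of $L\setminus\{\hat0,\hat1\}$.

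Every element is the meet of a subset of $K$, so $|L|\le2^{|K|}$. If $|J|\ge5$, then $|K|\le3$ and $7+|K|\le|L|\le2^{|K|}$, which is impossible. Thus $|J|\le4$.

Every element is the join of a subset of $J$. Hence there is a surjection $\pi$ from the subsets of a four-element set onto $L$ that preserves joins and $\hat0$. Let $h\in\Gamma(L)$ be integer-valued. Write $h\circ\pi$ as a positive rational combination of some of the 41 generators. If $\pi(X)=\pi(Y)$, then $h\circ\pi$ takes the same value at $X$, $Y$ and $X\cup Y$. By monotonicity, so does each generator that occurs. If a relabeling of $\nu$ occurred, its 11 closed sets would therefore have distinct images in $L$, contrary to $|L|\le10$.

All generators that occur thus have representations. Taking direct sums, we get a representation $(U_X)$ of a positive integer multiple of $h\circ\pi$. If $\pi(X)=\pi(Y)$, then $U_X=U_{X\cup Y}=U_Y$ by comparison of dimensions. So the representation descends to $L$, and $L$ is linear. This is a contradiction.

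\end{document}
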